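# Minimax-Optimal Observational Learning from a Crowd of UCB and Thompson Sampling Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational learning lets an agent profit from the choices of others without being told what those choices earned. We determine what the missing rewards cost in worst-case regret. A learner plays a $K$-action bandit for $T$ rounds and sees the actions of $n$ targets, which learn the same problem independently and make no attempt to teach. Rewards are unit-variance Gaussian with means in $[0,1]$, or Bernoulli with means in $[1/4,3/4]$. Each target runs UCB with its own unknown, at least logarithmic, exploration schedule or, in the Gaussian case, Thompson sampling. Once $T$ exceeds $nK$ by a polylogarithmic factor, the minimax regret is
$$\Theta\Big(\sqrt{KT\,(1+\ln\min\{K,n\})/n}\Big),$$
and it has the same order if the learner is also shown every reward. Our algorithm tolerates a small fraction of arbitrary targets. A $1/\sqrt n$ speed-up extends to all label-neutral targets that break count ties by total reward and have regret at most $\rho\sqrt t$ at all times $t\le T$. The price is a factor $e^{O(\rho^2)}$, and we show that this exponent has the right order.

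## 1. Introduction

An agent often knows which options its peers chose and not how those options turned out. Learning from such data is called *observational learning* (Borsa et al., 2017). Durand et al. (2018) formulated it for bandits. Their learner sees the actions of a *target*, which does not know that it is watched and may consist of many agents. Their Target-UCB algorithm has logarithmic regret on two-action problems and outperforms its target in experiments. Jung et al. (2020) showed that copying the most played action of a suitably tuned UCB target gives regret bounded in $T$. Both guarantees concern a fixed instance, and they deteriorate as the gap between actions shrinks.

This paper asks whether the actions of unaware agents can replace their rewards. The rewards of $n$ agents can resolve gaps about $\sqrt n$ times smaller than one agent can. To match this, an observer must detect from behaviour alone a difference that none of the observed agents has detected.

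Earlier work does not provide such a guarantee. In cooperative bandits, agents share estimates or votes (Hillel et al., 2013; Landgren et al., 2016) or signal through their actions (Feng et al., 2026), and all of them follow a designed protocol. Guo et al. (2021) estimate gaps from the actions of one demonstrator whose algorithm is known, and Petriconi et al. (2026) also study an observer of a bandit learner's actions. The play counts of UCB at small gaps have been described by limit theorems (Kalvit and Zeevi, 2021; Khamaru and Zhang, 2024; Chen and Lu, 2025), and their monotone dependence on rewards was studied by Shin et al. (2019). An approximation error that does not shrink with the gap, however, cannot be removed by averaging over targets. In economics, rational agents who watch one another learn faster than they would alone (Rospuskova, 2026), but by a factor that stays bounded as the group grows (Harel et al., 2021).

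We introduce an algorithm, Crowd-MOSS, that turns each target's action sequence into pairwise votes. For independent UCB and Thompson sampling targets, in the Gaussian and Bernoulli models of Section 2, and for $T\ge nK\,\mathrm{polylog}(nK)$, it attains up to a universal constant the minimax regret of a learner that sees all rewards. It does not need to know which target runs which algorithm, or how the algorithms are tuned. To our knowledge, this is the first such equivalence for targets that do not cooperate. We also treat a general class of no-regret targets and quantify the unavoidable cost of a bad crowd, a concern raised by Durand et al. (2018).

## 2. Problem setting

There are $K\ge2$ actions with unknown means $\mu_a$. In the *Gaussian model*, rewards are $\mathcal N(\mu_a,1)$ with $\mu_a\in[0,1]$. In the *Bernoulli model*, $\mu_a\in[1/4,3/4]$. Fix an optimal action $\star$ and let $\Delta_a=\mu_\star-\mu_a$. A learner that plays $a_1,\dots,a_T$ has regret
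$$R(T)=\sum_{t=1}^T\Delta_{a_t}.$$

In every round, $n\ge1$ targets also play, and each play yields an independent reward. The learner sees its own rewards and each target's past actions. A target is *independent* if it acts only on its own history and private randomness.

For a given target, $N_{a,s}$, $S_{a,s}$ and $\hat\mu_{a,s}$ denote the count, total reward and empirical mean of action $a$ after $s$ rounds. We drop $s$ when it is clear.

**Definition 1 (Standard targets)** *A standard target is independent, starts by playing each action once in uniformly random order, and then follows one of two rules.*

- ***UCB** (Auer et al., 2002a). After $s$ rounds it maximizes $\hat\mu_a+c_s/\sqrt{N_a}$, breaking ties uniformly. Here $c_s\ge\sqrt{(\ln s)/2}$ is any deterministic sequence, which may differ between targets.*
- ***Thompson sampling** (Gaussian model only). It draws independent $Y_a\sim\mathcal N(\hat\mu_a,1/N_a)$ and plays the maximizer.*

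**Definition 2 (Sensible targets)** *An independent target is* neutral *if relabelling the actions in its history relabels its next-action distribution in the same way. It is* sensible *if, in addition, it never plays $b$ when some $a$ has $N_a=N_b$ and $S_a>S_b$.*

UCB, KL-UCB, MOSS and the greedy policy are sensible when their initialization and tie-breaking are uniform. Thompson sampling is neutral but not sensible.

Throughout,
$$q=\min\{K,n\},\qquad L=1+\ln q,$$
so that $1\le L\le n$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## 3. Algorithm

Fix a target and two actions $a,b$. Let $\sigma_s$ be the sign of the most recent nonzero value of $N_a-N_b$ up to round $s$, with $\sigma_s=0$ if there is none. Thus $\sigma_s$ records which action is in the lead.

At time $t$, put $m=\lfloor t/(AK)\rfloor$, where $A$ is a large universal constant fixed in Appendix D. Let $\tau_u$ be the first time at which $N_a+N_b=u$, or $t$ if that is earlier. The target's *vote* is
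$$V_{ab}(t)=\frac1m\sum_{u=1}^m\sigma_{\tau_u}\in[-1,1],\tag{1}$$
with $V_{ab}=0$ if $m=0$ or $a=b$. This time spent in the lead is a version of Galton's rank-order statistic (Hodges, 1955). Note that $V_{ba}=-V_{ab}$.

The learner's own plays use Unbalanced MOSS, a variant of MOSS (Audibert and Bubeck, 2009), through the following result of Lattimore (2015, Theorem 2). Suppose that the noise is 1-sub-Gaussian, the gaps are at most 1, and $B\in(0,t]^K$ satisfies
$$B_a\ge\min\Big\{t,\sum_{b\ne a}t/B_b\Big\}\quad\text{for all }a.\tag{2}$$
Then Unbalanced MOSS with horizon $t$ and budgets $B$ has expected regret at most $\min_a(t\Delta_a+252B_a)$.

> **Algorithm 1** Crowd-MOSS
>
> **Initialization:** split the actions into $\lceil K/n\rceil$ groups of size at most $q$. Play any action in round 1.
>
> **For** $t=1,2,4,\dots$, after round $t$:
>
> 1. Average the votes of the targets: $W_{ab}=\frac1n\sum_{i=1}^nV^i_{ab}(t)$.
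> 2. From each group, shortlist one action $a$ that minimizes $\max_bW_{ba}$, where $b$ ranges over that group.
> 3. Let $\beta=\sqrt{2KtL/n}$. Set $B_a=\min\{t,K+\beta\}$ for shortlisted actions and $B_a=\min\{t,K+\beta n/L\}$ for the others.
> 4. Play rounds $t+1,\dots,2t$ with a fresh run of Unbalanced MOSS with budgets $B$.

### 3.1 Intuition

Condorcet's jury theorem (Condorcet, 1785) suggests that many slightly informed voters can decide well. For a gain of $\sqrt n$, each vote must favour the better action by an amount proportional to $\Delta_a\sqrt m$, however small that number is.

Such a bias comes from the moments at which the lead changes. This can happen only when the two counts are equal. At those moments, the likelihood ratio between the true instance and the one with the two means exchanged depends only on $S_a-S_b$. A sensible target gives the lead to the action with the larger total. Every change of lead therefore agrees with a likelihood-ratio test, whatever the target does between ties and however many other actions there are.

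### 3.2 Regret upper-bound

We first state what the algorithm needs from the crowd. Section 4 verifies it for specific policies.

**Assumption 1 (Responsive crowd)** *There are $\alpha\in(0,1]$, $\varepsilon\in[0,\alpha/4]$, $t_0\ge AK$ and a set $I$ of at least $(1-\varepsilon)n$ independent targets such that, for all $a$ and all $t_0\le t\le T$,*
$$\frac1n\sum_{i\in I}\mathbb E\,V^i_{\star a}(t)\ge\alpha\min\{1,\Delta_a\sqrt m\}.$$

Targets outside $I$ may behave arbitrarily. The learner does not know $\alpha$, $\varepsilon$, $t_0$ or $I$.

**Theorem 3** *In either model, Crowd-MOSS has the following guarantees.*

*(a) Under Assumption 1,*
$$\mathbb E R(T)\le C\alpha^{-4}\Big(\sqrt{KTL/n}+\varepsilon\sqrt{KT}+K\ln(2n)+t_0\Big).$$

*(b) Whatever the targets do, $\mathbb ER(T)\le C\sqrt{KTn/L}$.*

### 3.3 Regret lower-bound

**Theorem 4** *Let $T\ge K$ and fix any $n$ standard targets, in either model.*

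*(a) Every learner has $\mathbb ER(T)\ge c\sqrt{KTL/n}$ on some instance, even if it knows the targets' policies and sees all their rewards.*

*(b) Suppose that a learner who sees only the targets' actions has $\mathbb ER(T)\le B$ on all instances with these targets. Then it has $\mathbb ER(T)\ge c\min\{T,KT/B\}$ for some instance and some behaviour of the targets.*

Theorems 3(a) and 4(a), with Propositions 6 and 7 below, give the main result.

**Theorem 5** *In either model, with any $n$ standard targets and on every instance, Crowd-MOSS satisfies*
$$\mathbb ER(T)\le C\Big(\sqrt{KTL/n}+K\ln(2n)+K\ln^{15}(2K)\Big).$$
*Consequently, for $T\ge nK\ln^{30}(2nK)$, the minimax regret is $\Theta(\sqrt{KTL/n})$ whether or not the targets' rewards are observed. If all targets run UCB, the last term can be dropped and $T\ge nK\ln^2(3n)$ suffices.*

In this range of $T$, Theorem 4(b) shows that Theorem 3(b) is also optimal. A learner that gains the full factor $\sqrt{n/L}$ over $\sqrt{KT}$ from a good crowd must lose that factor with some bad crowd.

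### 3.4 Proof outline

The complete proofs are in the appendices. The main work is to verify Assumption 1.

Exchanging two actions expresses the expected lead as a sum over ties, with weights proportional to $\sinh(h(S_\star-S_a))$. Here $h$ is half the gap in natural parameters. For sensible targets every term is nonnegative. The sum can therefore be compared, term by term, with the same sum at a gap that one target can detect (Appendix B). At that larger gap, concentration shows that the vote is usually right (Appendix C).

Thompson sampling sometimes breaks ties against the evidence. We smooth the lead and show that the negative terms are small relative to the gap (Appendix D).

Hoeffding's inequality then shows that the shortlist contains a good action (Appendix A). The lower bound uses the fact that standard targets spread their plays evenly over nearly equal actions (Appendix E).

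## 4. Target policy

### 4.1 UCB

**Proposition 6** *For a UCB target in either model, $\mathbb EV_{\star a}(t)\ge c\min\{1,\Delta_a\sqrt m\}$ for all $a$ and all $t\ge CK$.*

There is no upper limit on $c_s$. A target that explores so much that its own regret is linear still gives the observer the full rate.

### 4.2 Thompson sampling

**Proposition 7** *For a Thompson sampling target in the Gaussian model, $\mathbb EV_{\star a}(t)\ge c\min\{1,\Delta_a\sqrt m\}$ for all $a$ and all $t\ge CK\ln^{15}(2K)$.*

### 4.3 Mixed crowds

**Proposition 8** *For a sensible target in either model and any pair $(\star,a)$, the expected lead $\mathbb E\sigma_s$ is nonnegative and nondecreasing in $s$. Moreover, $\mathbb EV_{\star a}(t)\ge0$ for all $t$.*

This needs no regret guarantee, and it covers greedy agents that settle on a wrong action. Suppose that a fraction $\gamma$ of the targets is standard, a fraction $\varepsilon\le c\gamma$ is arbitrary, and the rest are sensible. Then Assumption 1 holds with $\alpha$ of order $\gamma$.

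### 4.4 Unknown no-regret learners

Call a target *$\rho$-efficient* if its own expected regret is at most $\rho\sqrt s$ for every $s\le T$. We require this for all means in $[-1,2]$ in the Gaussian model, and for all means in $(0,1)$ in the Bernoulli model.

**Theorem 9** *The following hold in either model.*

*(a) If all targets are sensible and $\rho$-efficient, with $\rho\ge1$, then Crowd-MOSS satisfies*
$$\mathbb ER(T)\le e^{C\rho^2}\Big(\sqrt{KTL/n}+K\ln(2n)\Big).$$

*(b) Let $K=2$, $T\ge4$ and $\rho^2\ge32\ln(2nT)$. There is a sensible, $C\rho$-efficient policy such that every learner who sees only the actions of $n$ independent copies of it has $\mathbb ER(T)\ge c\sqrt T$ on some instance.*

Part (a) is useful when there are few actions, because $\rho\ge c\sqrt K$ whenever $T\ge K$. Taking $n=T$ and $\rho^2=32\ln(2T^2)$ in (b) shows that $e^{C\rho^2}$ cannot be replaced by $e^{o(\rho^2)}$.

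For $n$ polynomial in $T$, the policy in (b) can have regret $O(\sqrt{T\ln T})$, the same guarantee as UCB. Yet watching $n$ copies of it gives no gain in the minimax rate. A target's regret bound therefore does not determine its value to an observer.

## 5. Conclusion and future work

For independent UCB and Thompson sampling targets, in the models and range of horizons above, hiding rewards changes an observer's minimax regret by at most a constant factor. The order in which targets play their actions carries enough information to resolve gaps that none of them can detect alone.

The constants are large and the logarithmic exponents have not been optimized. The proofs use a common exponential family with variance bounded below, so they do not cover arbitrary bounded rewards. They also use individual action sequences, whereas Target-UCB needs only average counts. We do not know whether average counts suffice, or what happens when the targets imitate one another.

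## References

S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. In *AISTATS*, 2013.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002a.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32:48–77, 2002b.

D. Borsa, B. Piot, R. Munos, and O. Pietquin. Observational learning by reinforcement learning. arXiv:1706.06617, 2017.

Y. Chen and J. Lu. A characterization of sample adaptivity in UCB data. arXiv:2503.04855, 2025.

Marquis de Condorcet. *Essai sur l'application de l'analyse à la probabilité des décisions rendues à la pluralité des voix*. 1785.

A. Durand, A. Lupu, and D. Precup. Leveraging observational learning for exploration in bandits. In *European Workshop on Reinforcement Learning 14*, 2018.

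D. Feng, R. Parada, L. Jiang, S. Yi, and W. Chang. Robust multi-agent bandits with heavy-tailed rewards and information asymmetry. arXiv:2608.10529, 2026.

W. Guo, K. K. Agrawal, A. Grover, V. Muthukumar, and A. Pananjady. Learning from an exploring demonstrator: Optimal reward estimation for bandits. arXiv:2106.14866, 2021.

M. Harel, E. Mossel, P. Strack, and O. Tamuz. Rational groupthink. *Quarterly Journal of Economics*, 136, 2021.

E. Hillel, Z. Karnin, T. Koren, R. Lempel, and O. Somekh. Distributed exploration in multi-armed bandits. In *NeurIPS*, 2013.

J. L. Hodges. Galton's rank-order test. *Biometrika*, 42, 1955.

C. Jung, S. Kannan, and N. Lutz. Quantifying the burden of exploration and the unfairness of free riding. In *SODA*, 2020.

A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. arXiv:2106.02126, 2021.

K. Khamaru and C.-H. Zhang. Inference with the upper confidence bound algorithm. arXiv:2408.04595, 2024.

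P. Landgren, V. Srivastava, and N. E. Leonard. Distributed cooperative decision-making in multiarmed bandits: Frequentist and Bayesian algorithms. In *CDC*, 2016.

T. Lattimore. The Pareto regret frontier for bandits. In *NeurIPS*, 2015. arXiv:1511.00048.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

M. Petriconi, N. Menet, and C. Vernade. Learning from a bandit learner. arXiv:2610.26103, 2026.

O. Rospuskova. Learning faster by watching others. arXiv:2612.04712, 2026.

J. Shin, A. Ramdas, and A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? In *NeurIPS*, 2019.

## Appendix A. Regret upper-bound

We prove Theorem 3. Regret is nondecreasing in time, so we may complete the last epoch.

**The budgets satisfy (2).** We use $t/\min\{t,x\}\le1+t/x$. If $a$ is shortlisted, at most $K/n\le KL/n$ other actions are shortlisted. Hence
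$$\sum_{b\ne a}\frac t{B_b}\le K+\frac{2KtL}{n\beta}=K+\beta.$$
For any $a$, the sum is at most $K+Kt/\beta\le K+\beta n/L$.

**Part (b).** Since $\min\{t,K\}\le\sqrt{Kt}\le\beta n/L$, all budgets are at most $2\beta n/L$. Conditionally on the past, the epoch that starts after round $t$ therefore has expected regret at most $504\beta n/L$. Summing over the dyadic values $t<T$ gives (b).

**Part (a).** Round 1 and the epochs with $t<t_0$ cost at most $2t_0$. Fix $t\ge t_0$, so that $m\ge t/(2AK)$. Let $\mathcal G$ be the group of $\star$, let $\hat a$ be its shortlisted action, and put
$$Z=\max_{a\in\mathcal G}\big(\alpha\min\{1,\Delta_a\sqrt m\}-W_{\star a}\big)\ge0.$$

The targets outside $I$ contribute at most $\varepsilon$ in absolute value to $W_{\star a}$. The centred contribution of $I$ is sub-Gaussian with variance proxy $1/n$. Hence
$$\mathbb EZ\le\varepsilon+\sqrt{2(\ln q)/n},\qquad\mathbb P(Z\ge\alpha/2)\le qe^{-n\alpha^2/32}.$$

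By antisymmetry, $W_{b\star}\le Z$ for all $b\in\mathcal G$. The choice of $\hat a$ then gives $W_{\star\hat a}\le Z$, so $\alpha\min\{1,\Delta_{\hat a}\sqrt m\}\le2Z$. On $\{Z<\alpha/2\}$ this implies $\Delta_{\hat a}\le2Z/(\alpha\sqrt m)$.

Apply the Unbalanced MOSS bound with $\hat a$ on this event and with $\star$ on its complement. The epoch costs at most
$$\frac{2t\,\mathbb EZ}{\alpha\sqrt m}+252\big(\min\{t,K\}+\beta\big)+504\,\beta n^2e^{-n\alpha^2/32}\le C\alpha^{-4}\big(\beta+\varepsilon\sqrt{Kt}+\min\{t,K\}\big).$$
The terms $\min\{t,K\}$ with $t\le Kn$ sum to at most $CK\ln(2n)$. For larger $t$ we have $K\le\beta$. The remaining sums are geometric. ∎

## Appendix B. Exchanging two actions

Both reward families have densities $e^{\theta x-\psi(\theta)}$ with respect to a base measure, with mean $\psi'(\theta)$ and $0<\psi''\le1$.

Fix an instance, a neutral target and $a\ne\star$. Write the natural parameters of $\star$ and $a$ as $\theta+h$ and $\theta-h$. Then $0\le h\le\ln3$, and $h\le1/2$ in the Gaussian model.

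Let $\mathbb P_x$ be the law of the target's history when these two parameters are $\theta\pm x$ and the others are unchanged. The true law is $\mathbb P_h$, and $\star$ is optimal under $\mathbb P_x$ for every $x\ge h$. There is a universal $v\in(0,1]$ with $\psi''\ge v$ on $[\theta-3,\theta+3]$. For $0\le x\le3$, the gap between the two actions under $\mathbb P_x$ thus lies in $[2vx,2x]$. In particular, $h\ge\Delta_a/2$.

Define
$$D=N_\star-N_a,\qquad U=N_\star+N_a,\qquad M=S_\star-S_a-\psi'(\theta)D,$$
$$g(x)=\tfrac12\big(\psi(\theta+x)+\psi(\theta-x)\big)-\psi(\theta).$$
The function $g$ is even and is increasing on $[0,\infty)$.

Call a function of the history *odd* if exchanging the labels $\star$ and $a$ negates it, and *even* if the exchange preserves it. The quantities $D$, $M$ and $\sigma$ are odd, while $U$ and $\tau_u$ are even.

**Lemma 10** *Let $\tau$ be a bounded even stopping time, and let $F$ be a bounded odd function of the history up to $\tau$. In the Bernoulli model, assume also that $F=0$ whenever $D_\tau\ne0$. Then*
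$$\mathbb E_xF=\mathbb E_0\big[F\sinh(xM_\tau)e^{-U_\tau g(x)}\big]=\mathbb E_x\big[F\tanh(xM_\tau)\big].$$

**Proof** Wherever $F\ne0$, the likelihood ratio of $\mathbb P_{\pm x}$ to $\mathbb P_0$ is $e^{\pm xM_\tau-U_\tau g(x)}$. By neutrality, the exchange maps $\mathbb P_x$ to $\mathbb P_{-x}$. Thus $\mathbb E_xF=\frac12(\mathbb E_xF-\mathbb E_{-x}F)$, which is the first equality. The function $F\tanh(xM_\tau)$ is even, so its expectations under $\mathbb P_x$ and $\mathbb P_{-x}$ agree. Averaging them gives the second equality. ∎

Let $y_s\in[-1,1]$ be an odd function of the first $s$ actions, with $y_0=0$. Let $J_s$ be the conditional expectation of $y_{s+1}-y_s$ given the history after $s$ rounds. It is odd and does not depend on $x$. In the Bernoulli model, assume that $J_s=0$ whenever $D_s\ne0$. For a bounded even stopping time $\tau$, applying Lemma 10 to each $J_s\mathbb 1\{s<\tau\}$ gives
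$$\mathbb E_xy_\tau=\mathbb E_0\sum_{s<\tau}J_s\sinh(xM_s)e^{-U_sg(x)}=\mathbb E_x\sum_{s<\tau}J_s\tanh(xM_s).\tag{3}$$
For $y=\sigma$, this is a sum over visits of $D$ to zero, in the spirit of Tanaka's formula.

**Proof of Proposition 8** Take $y=\sigma$. The lead changes only in a round that starts with $D_s=0$, and then $M_s=S_\star-S_a$. If $M_s>0$, a sensible target does not play $a$, so $J_s\ge0$. The case $M_s<0$ is symmetric. Hence $J_sM_s\ge0$ always, and (3) gives
$$0\le\mathbb E_h\sigma_\tau\le\mathbb E_h\sigma_{\tau'}\quad\text{for all bounded even stopping times }\tau\le\tau'.\tag{4}$$
Both claims follow. ∎

The next lemma transfers accuracy from a detectable gap to all smaller gaps. We write $z_-=\max\{-z,0\}$ and $z_+=\max\{z,0\}$.

**Lemma 11** *In the setting of (3), suppose that $U_\tau\le k$ for some $k\ge1$. Let $H>0$ satisfy $H\ge h$, and put $r=H\sqrt k$. Then*
$$\mathbb E_hy_\tau\ge\frac hH\,e^{-r(r+4)}\Big(\mathbb E_Hy_\tau-\frac18\Big)-h\,\mathbb E_h\sum_{s<\tau}(J_sM_s)_-.$$

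**Proof** Let $\tau'$ be the minimum of $\tau$ and the first time at which $|M_s|>(r+4)\sqrt k$. Under $\mathbb P_H$ and up to time $\tau$, the process $M$ is a martingale of variance at most $k$ plus a drift in $[0,Hk]$. Kolmogorov's inequality gives $\mathbb P_H(\tau'<\tau)\le1/16$. Hence $\mathbb E_Hy_{\tau'}\ge\mathbb E_Hy_\tau-1/8$.

For $s<\tau'$, the inequalities $z\le\sinh z\le ze^z$ and $g(h)\le g(H)$ give
$$\sinh(h|M_s|)e^{-U_sg(h)}\ge\frac hH\,e^{-r(r+4)}\sinh(H|M_s|)e^{-U_sg(H)}.$$
The terms of (3) with $J_sM_s\ge0$ therefore contribute at least $(h/H)e^{-r(r+4)}\mathbb E_Hy_{\tau'}$ to $\mathbb E_hy_\tau$.

The event $\{J_sM_s<0\}$ is even, so Lemma 10 applies separately to the other terms. Since $|\tanh z|\le|z|$, they contribute at least $-h\,\mathbb E_h\sum_{s<\tau}(J_sM_s)_-$. ∎

## Appendix C. Standard targets at detectable gaps

Lemmas 12–14 hold for arbitrary means in the reward family. We generate a target's rewards from independent i.i.d. sequences, one for each action. Their centred partial sums $\Sigma_k$, of either sign, obey the usual sub-Gaussian maximal inequalities
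$$\mathbb P(\exists k\le k_0:\Sigma_k\ge x)\le e^{-x^2/(2k_0)},\qquad\mathbb P(\exists k\ge k_0:\Sigma_k\ge kx)\le e^{-k_0x^2/2}.\tag{5}$$

Let $p_b$ be the conditional probability that $b$ is played next. Comparing these probabilities between actions is an idea of Agrawal and Goyal (2013).

**Lemma 12** *For a standard target after initialization and actions $b\neq d$, let $z=\sqrt{N_b}(\hat\mu_d-\hat\mu_b)$.*

*(a) If $N_d\ge N_b$ and $z<0$, then $p_d\le8e^{-z^2/8}p_b$.*

*(b) Suppose $N_d\ge4N_b$. For Thompson sampling, $p_d\le Ce^{2z_+^2}p_b$. For UCB, $p_d=0$ if $z<c_s/2$.*

**Proof** For UCB, the index of $b$ exceeds that of $d$ in both cases. For Thompson sampling, condition on the largest draw $Y$ among the remaining actions, with $Y=-\infty$ if $K=2$. Let $\bar\Phi$ be the standard normal tail.

(a) Let $y=(\hat\mu_b+\hat\mu_d)/2$. If $Y\le y$, then $p_b\ge1/4$ and $p_d\le2\bar\Phi(|z|/2)$.

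If $Y>y$, put $x=\sqrt{N_b}(Y-\hat\mu_d)>|z|/2$. Then $p_d\le\bar\Phi(x)$ and $p_b\ge\frac12\bar\Phi(x-|z|)$. By log-concavity, $\bar\Phi(x)/\bar\Phi(x-|z|)$ decreases in $x$, so it is at most $2\bar\Phi(|z|/2)$.

In both cases $p_d\le8\bar\Phi(|z|/2)p_b$, which proves (a).

(b) Put $x=\sqrt{N_d}(Y-\hat\mu_d)_+$. Then $p_d\le e^{-x^2/2}$. Using $\bar\Phi(u)\ge ce^{-u^2}$ for $u\ge0$,
$$p_b\ge\tfrac12\bar\Phi(z_++x/2)\ge ce^{-2z_+^2-x^2/2}.\qquad∎$$

**Lemma 13** *For each $\eta\in(0,1)$ there is $\Lambda(\eta)\ge1$ with the following property for every standard target. Let $\ell\ge\Lambda(\eta)$ be an integer, and let $\mu_b\ge\max_d\mu_d-\ell^{-1/2}$. There is an event $G_b$ of probability at least $1-\eta$, determined by the reward sequence of $b$, such that for every $d\ne b$,*
$$\mathbb E\big[\mathbb 1_{G_b}\cdot\#\{\text{plays of }d\text{ made while }N_b<\ell\}\big]\le\Lambda(\eta)\,\ell.$$

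**Proof** For $1\le k<\ell$, define $j(k)\ge1$ by $\ell2^{-j}<k\le\ell2^{1-j}$, and put $z_j=2\sqrt{\ln(2j^2/\eta)}$. Let $G_b$ be the event that, for all $k<\ell$, the first $k$ rewards of $b$ have mean at least $\mu_b-z_{j(k)}/\sqrt k$. By (5), it fails with probability at most $\sum_je^{-z_j^2/4}<\eta$.

At most $4\ell$ plays of $d$ are made with $N_d<4\ell$. The expected number made with $\hat\mu_d>\mu_d+\ell^{-1/2}$ is at most $\sum_{k\ge1}e^{-k/(2\ell)}\le2\ell$. On $G_b$, every other play under consideration is made from a state with
$$N_b=k\in[1,\ell),\qquad N_d\ge4\ell,\qquad z\le z_{j(k)}+2.$$

For UCB, such a state has $c_s/2\ge\sqrt{(\ln\ell)/8}$ and $j(k)\le1+\log_2\ell$. By Lemma 12(b), there are no such plays once $\ell$ is large in terms of $\eta$.

For Thompson sampling, action $b$ is played at most once from each value of $N_b$. Lemma 12(b) thus bounds the expected number of such plays by
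$$C\sum_{k<\ell}e^{2(z_{j(k)}+2)^2}\le C\ell\sum_{j\ge1}2^{-j}(2j^2/\eta)^{16}.$$
This is $\ell$ times a constant depending only on $\eta$. ∎

**Lemma 14** *Consider a standard target, and define the vote (1) for arbitrary integers $1\le m\le t$.*

*(a) If $m\ge\Lambda(\eta)$ and $t\ge2\Lambda(\eta)Km/\eta$, then $\mathbb P(N_{\star,t}<m)\le2\eta$.*

*(b) There are universal $m_1,A_1,r_1$ such that $\mathbb EV_{\star a}\ge1/2$ whenever $m\ge m_1$, $t\ge A_1Km$ and $\Delta_a\ge r_1/\sqrt m$.*

**Proof** (a) If $N_{\star,t}<m$, at least $t/2$ plays of other actions were made while $N_\star<m$. Apply Lemma 13 with $\ell=m$, and then Markov's inequality.

(b) Take $\eta=1/100$, $\Lambda=\Lambda(\eta)$, $A_1=2\Lambda/\eta$ and $\ell=\lfloor\eta m/\Lambda\rfloor$. Choose $m_1$ so that $\ell\ge\Lambda$, and $r_1$ so that $8e^{-\ell\Delta_a^2/32}\le\eta$.

Among the first $m$ plays of the pair, let $Q$ count the plays of $a$ made while $N_a\ge N_\star$. A play of the pair that results in $\sigma=-1$ is either one of these or a play of $\star$ made while $N_\star<N_a$. The second kind cannot outnumber the first. Hence $1-V_{\star a}\le4Q/m$ on $\{N_{\star,t}\ge m\}$.

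Let $G_\star$ be the event of Lemma 13 for this $\ell$. Let $G'$ be the event that, at all sample sizes of at least $\ell$, we have $\hat\mu_\star\ge\mu_\star-\Delta_a/4$ and $\hat\mu_a\le\mu_a+\Delta_a/4$. By (5), $\mathbb P(G')\ge1-\eta$.

Plays made while $N_\star<\ell$ contribute at most $\Lambda\ell\le\eta m$ to $\mathbb E[Q\mathbb 1_{G_\star\cap G'}]$. On $G'$, the other plays counted by $Q$ are made from states with $N_a\ge N_\star\ge\ell$ and $\hat\mu_\star-\hat\mu_a\ge\Delta_a/2$. In these states $p_a\le\eta p_\star$ by Lemma 12(a), so they contribute at most $\eta m$ as well.

The events $G_\star$, $G'$ and $\{N_{\star,t}\ge m\}$ fail with total probability at most $4\eta$. Therefore $\mathbb E(1-V_{\star a})\le8\eta+8\eta<1/2$. ∎

**Proof of Proposition 6** We require $A\ge A_1$. Put
$$r=r_1/(2v),\qquad H=r/\sqrt m.\tag{6}$$
For $t\ge CK$, we have $m\ge m_1$ and $H\le3$. If $h\ge H$, Lemma 14(b) applies directly.

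If $h<H$, that lemma gives $\mathbb E_HV_{\star a}\ge1/2$. Apply Lemma 11 with $y=\sigma$, $\tau=\tau_u$ and $k=m$, and average over $u$. The negative terms vanish because UCB is sensible. Thus
$$\mathbb E_hV_{\star a}\ge\frac3{8r}e^{-r(r+4)}\,h\sqrt m\ge c\Delta_a\sqrt m.\qquad∎$$

## Appendix D. Thompson sampling target policy

We prove Proposition 7. Keep $r$ and $H$ from (6). Lemma 14(b) again covers $h\ge H$, so assume $h<H$. Put $\kappa=20\sqrt{\ln t}$ and assume
$$m\ge C_0\kappa^{30},\tag{7}$$
where $C_0$ will be chosen last. Since $t\ge m$, we may assume $\kappa\ge2r$. Until these choices are made, the constants $C$ depend on neither $A$ nor $C_0$.

Sections D.1–D.3 hold under $\mathbb P_x$ for both $x=h$ and $x=H$. Write $\tau=\tau_m$ and $\pi_s=p_\star+p_a$.

At successive plays of the pair, $M$ has i.i.d. $\mathcal N(x,1)$ increments. Let $M^{(u)}$ be this random walk, continued with independent increments after $\tau$. For $1\le u\le m$ and any function $F\ge0$,
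$$\|M^{(u)}\|_2\le(1+r)\sqrt u,\qquad\mathbb P(|M^{(u)}|\le z)\le\frac z{\sqrt u},\qquad\mathbb E\sum_{s<\tau}\pi_sF(U_s,M_s)\le\sum_{u<m}\mathbb EF(u,M^{(u)}).\tag{8}$$

Call a state *typical* if, for each $b\in\{\star,a\}$ that has been played, $\hat\mu_b$ is within $\kappa/(4\sqrt{N_b})$ of the mean of $b$ under $\mathbb P_x$. Some state before $\tau$ is atypical with probability at most $4me^{-\kappa^2/32}\le4t^{-11}$.

Let $w\in\{m^{3/5},2m^{3/5}\}$. Call a state *regular* if it is typical and
$$|D|\le w,\qquad U\ge4w,\qquad|M|\ge\xi_U:=C_1\kappa^3w/\sqrt U.$$

### D.1 Drift near a tie

**Lemma 15** *For a large enough universal $C_1$, every regular state satisfies*
$$M(p_\star-p_a)\ge\frac{(p_\star+p_a)M^2}{C\kappa\sqrt U}-C|M|e^{-\kappa^2/2}.$$

**Proof** Both counts lie in $[3U/8,5U/8]$, so initialization is over. Typicality and $x\le r/\sqrt U$ give $|\hat\mu_b-\theta|\le\kappa/\sqrt U$ for both actions. Since $M=N_\star(\hat\mu_\star-\theta)-N_a(\hat\mu_a-\theta)$,
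$$|M|\le\kappa\sqrt U,\qquad\hat\mu_\star-\hat\mu_a=2M/U+O(\kappa wU^{-3/2}).\tag{9}$$

Let $X=\max\{Y_\star,Y_a\}$. Let $f=\ln(\varphi/\Phi)$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Given $X=z$, the log-odds that $\star$ attains the maximum are
$$\lambda(z)=\tfrac12\ln(N_\star/N_a)+f\big(\sqrt{N_\star}(z-\hat\mu_\star)\big)-f\big(\sqrt{N_a}(z-\hat\mu_a)\big).$$
The largest other draw $Y$ is independent of $(Y_\star,Y_a)$. Conditionally on the state, we therefore have
$$p_\star-p_a=\mathbb E\big[\mathbb 1\{X>Y\}\tanh(\lambda(X)/2)\big],\qquad p_\star+p_a=\mathbb P(X>Y).\tag{10}$$

The function $-f'(y)=y+\varphi(y)/\Phi(y)$ is continuous and positive. It is asymptotic to $1/|y|$ at $-\infty$ and to $y$ at $+\infty$. Hence $c/(1+|y|)\le-f'(y)\le C(1+|y|)$.

Suppose $|z-\theta|\le3\kappa/\sqrt U$. The arguments of $f$ are then at most $4\kappa$ in absolute value. Replacing both counts by $U/2$ changes $\lambda(z)$ by $O(\kappa^2w/U)$. The mean value theorem and (9) give
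$$\operatorname{sign}(M)\,\lambda(z)\ge\frac{|M|}{C\kappa\sqrt U}-\frac{C\kappa^2w}U\ge\frac{|M|}{2C\kappa\sqrt U},$$
provided that $C_1$ is large.

The last quantity is bounded by (9). So the same lower bound, with another constant, holds for $\operatorname{sign}(M)\tanh(\lambda(z)/2)$. Finally, $|X-\theta|>3\kappa/\sqrt U$ has probability at most $4e^{-\kappa^2/2}$. Substituting into (10) proves the lemma. ∎

### D.2 A smoothed lead

Let $\chi(z)=z(2-|z|)$ on $[-1,1]$ and $\chi(z)=\operatorname{sign}(z)$ elsewhere. Its derivative $\chi'(z)=2(1-|z|)_+$ is 2-Lipschitz. For $y_s=\chi(D_s/w)$, Taylor's formula gives
$$\big|J_s-(p_\star-p_a)\chi'(D_s/w)/w\big|\le\pi_s/w^2.$$
By Lemma 15, $J_sM_s\ge\mathrm{gain}_s-\mathrm{err}_s$ for $s<\tau$, where
$$\mathrm{gain}_s=\mathbb 1\{\text{regular}\}\,\frac{\chi'(D_s/w)\,\pi_sM_s^2}{C\kappa w\sqrt m}\ge0,$$
$$\mathrm{err}_s=\frac{\pi_s|M_s|}{w^2}+\frac{2\pi_s|M_s|}w\,\mathbb 1\{U_s<4w,\text{ or }|M_s|<\xi_{U_s},\text{ or atypical}\}+C|M_s|e^{-\kappa^2/2}.$$

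We have $\|\max_{u\le m}|M^{(u)}|\|_2\le C\sqrt m$. By Cauchy–Schwarz, the atypical states and the last term contribute at most $C$ in total expectation. For the other terms, (8) gives
$$\mathbb E\sum_{s<\tau}(J_sM_s)_-\le\mathbb E\sum_{s<\tau}\mathrm{err}_s\le C\Big(\frac{m^{3/2}}{w^2}+\sqrt w+\frac1w\sum_{u\ge4w}\frac{\xi_u^2}{\sqrt u}+1\Big)\le C\kappa^6m^{3/10}\le CC_0^{-1/5}\sqrt m.\tag{11}$$

### D.3 Time spent near a tie

Write
$$y_{s+1}M_{s+1}-y_sM_s=(y_{s+1}-y_s)M_s+y_{s+1}(M_{s+1}-M_s).$$
The value of $y_{s+1}$ is determined before the new reward is drawn. The last term therefore has conditional mean at most $x\pi_s$ in absolute value. Summing,
$$\mathbb E\sum_{s<\tau}J_sM_s\le\mathbb E|M_\tau|+xm\le C\sqrt m.$$
With (11), this gives $\mathbb E\sum_{s<\tau}\mathrm{gain}_s\le C\sqrt m$.

Use this bound with $w=2m^{3/5}$. By (7), a typical state with $|D|\le m^{3/5}$, $U\ge4w$ and $|M|\ge m^{2/5}$ is regular when $C_0$ is large. In such a state $\chi'(D/w)\ge1$, so $\mathrm{gain}_s\ge\pi_s/(C\kappa m^{3/10})$. The expected number of plays of the pair from these states is thus at most $C\kappa m^{4/5}$.

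By (8), the remaining states with $|D|\le m^{3/5}$ account for at most $4w+2m^{9/10}+C$ such plays. Hence
$$\mathbb E\sum_{s<\tau}\pi_s\mathbb 1\{|D_s|\le m^{3/5}\}\le Cm^{9/10}.\tag{12}$$

### D.4 Putting everything together

Now take $w=m^{3/5}$. Write $V=V_{\star a}(t)$ and $\tilde V=\frac1m\sum_{u=1}^my_{\tau_u}$. Fix $\eta\in(0,1)$ and let $A\ge\max\{A_1,2\Lambda(\eta)/\eta\}$.

Since $|\sigma_s-y_s|\le\mathbb 1\{|D_s|<w\}$, Lemma 14(a) and (12) give
$$\mathbb E_x(V-\tilde V)^2\le\mathbb E_x|V-\tilde V|\le\delta:=2\eta+Cm^{-1/10}\qquad(x=h,H).$$
By Lemma 14(b), $\mathbb E_H\tilde V\ge1/2-\delta$.

The error $V-\tilde V$ is odd. Lemma 10 and Cauchy–Schwarz therefore bound its mean by a multiple of the gap:
$$|\mathbb E_h(V-\tilde V)|\le\sqrt\delta\,h\,\|M_\tau\|_2\le(1+r)\sqrt\delta\,h\sqrt m.$$
Apply Lemma 11 to each $y_{\tau_u}$ with $k=m$, use (11), and average over $u$. We obtain
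$$\mathbb E_hV\ge h\sqrt m\left[\frac{e^{-r(r+4)}}r\Big(\frac38-\delta\Big)-CC_0^{-1/5}-(1+r)\sqrt\delta\right].$$

The number $r$ is universal. Choose $\eta$ small, which fixes the constant $A$ of Algorithm 1, and then choose $C_0$ large. The bracket is then at least $e^{-r(r+4)}/(4r)$. Finally, $h\ge\Delta_a/2$, and (7) holds for all $t\ge CK\ln^{15}(2K)$. ∎

## Appendix E. Regret lower-bounds

We prove Theorem 4. We use the chain rule for relative entropy, including at bounded stopping times, and the Pinsker and Bretagnolle–Huber inequalities (Lattimore and Szepesvári, 2020, Chapters 14–15). In both models, two reward laws whose means differ by $\Delta$ have divergence at most $6\Delta^2$.

Let $\mathbb P^0$ be the law of all observations when every mean is $1/2$. Let $\mathbb P^a$ be the law when the mean of $a$ is raised to $1/2+\Delta$.

### E.1 Part (a) when $q<16$

This case follows Auer et al. (2002b). Take $\Delta=c_1\sqrt{K/((n+1)T)}$ with $c_1=1/8$. There are $(n+1)T$ plays in total, so the average over $a$ of $\mathrm{KL}(\mathbb P^0\|\mathbb P^a)$ is at most $6c_1^2$.

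By the Pinsker and Jensen inequalities, there is an action $a$ on which the learner spends an expected fraction at most $1/K+\sqrt3c_1\le3/4$ of its plays under $\mathbb P^a$. Its regret is at least $\Delta T/4$. This suffices because $L\le4$. The bound $\Delta T/4$ also holds with no targets, that is, for $n=0$.

### E.2 Part (a) when $q\ge16$

Let $\Lambda=\Lambda(1/10)$ and $\ell=\lceil\max\{\Lambda,4T/K\}\rceil\le CT/K$. Take $\Delta=c_2\sqrt{K\ln q/(nT)}$. For small $c_2$, we have $\Delta\le\min\{1/4,\ell^{-1/2}\}$.

We first bound the number of plays of $a$ by one target under $\mathbb P^a$. Lemma 13 applies to every $b\ne a$, and the events $G_b$ are independent. Since $K\ge16$, Hoeffding's inequality shows that at least $K/2$ of them hold, except with probability $e^{-K/5}$.

At most $K/4$ actions have $N_{b,T}\ge\ell$. Outside the exceptional event, at least $K/4$ actions $b\ne a$ thus satisfy both $G_b$ and $N_{b,T}<\ell$. For each of them, all plays of $a$ up to time $T$ were made while $N_b<\ell$. Summing the bound of Lemma 13 over $b$ gives
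$$\mathbb E^aN_{a,T}\le4\Lambda\ell+Te^{-K/5}\le CT/K.\tag{13}$$

Now let $k=\lceil Tq/(2K)\rceil\le nT/K$, and let $E_a$ be the event that the learner plays $a$ at least $k$ times. Since $\sum_a\mathbb P^0(E_a)\le T/k$, some $a$ has $\mathbb P^0(E_a)\le2/q$.

Stop the experiment at the learner's $k$-th play of this action, or at time $T$. By (13), the divergence of the stopped $\mathbb P^a$ from the stopped $\mathbb P^0$ is at most
$$6\Delta^2(k+CnT/K)\le Cc_2^2\ln q.$$
Data processing gives $\mathbb P^a(E_a)\ln(q/2)\le\ln2+Cc_2^2\ln q$. Hence $\mathbb P^a(E_a)\le1/2$ for small $c_2$. Outside $E_a$, the learner plays $a$ fewer than $T/2$ times. Its regret is therefore at least $\Delta T/4\ge c\sqrt{KTL/n}$.

### E.3 Part (b)

We adapt the trade-off argument of Lattimore (2015). Let $\Delta=\min\{1/8,K/B\}$. In the first scenario, action 1 has mean $1/2+\Delta$, the others have mean $1/2$, and the targets are the given ones. The learner plays some $a\ne1$ at most $B/(\Delta(K-1))$ times in expectation.

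In the second scenario, $a$ has mean $1/2+2\Delta$, and the targets simulate their behaviour from the first scenario. Only the learner's own rewards distinguish the two. The divergence is therefore at most $24\Delta B/(K-1)\le48$.

Apply the Bretagnolle–Huber inequality to the event that the learner plays action 1 at most $T/2$ times. The two regrets sum to at least $e^{-48}\Delta T/4$, which proves the claim. ∎

## Appendix F. Unknown no-regret targets

### F.1 Proof of Theorem 9(a)

We use the notation of Appendix B. Let $r_0=16\rho/v$, and assume $m\ge2r_0^2$. For an integer $u\in[m/2,m]$, put
$$H=\max\{2h,r_0/\sqrt u\},\qquad k=\lceil r_0^2/H^2\rceil\le u.$$
Then $H\le3$, and $H\le1$ in the Gaussian model. Thus $\rho$-efficiency applies under $\mathbb P_H$.

Under $\mathbb P_H$, every action other than $\star$ has gap at least $v(H-h)\ge vH/2$. Markov's inequality gives
$$\mathbb P_H(N_{\star,k}\le k/2)\le\frac{4\rho}{vH\sqrt k}\le\frac14.$$
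Hence $\mathbb E_H\sigma_k\ge1/2$.

Apply Lemma 11 at the deterministic time $k$, noting that $H\sqrt k\le r_0+3$. Since $\tau_u\ge u\ge k$, (4) gives
$$\mathbb E_h\sigma_{\tau_u}\ge\mathbb E_h\sigma_k\ge e^{-C\rho^2}\,\frac hH=e^{-C\rho^2}\min\Big\{\frac12,\frac{h\sqrt u}{r_0}\Big\}.$$

The terms of (1) with $u<m/2$ have nonnegative mean by (4). Assumption 1 therefore holds with $\alpha=e^{-C\rho^2}$, $\varepsilon=0$ and $t_0=CK\rho^2$. Theorem 3(a) completes the proof. ∎

### F.2 Proof of Theorem 9(b)

**The policy.** It picks an action $b$ uniformly, plays it once, and then repeats the block $(b,d)$, where $d$ is the other action. Let $Z_k$ be the difference between the sums of the first $k$ rewards of the two actions.

After the first block $k$ with $|Z_k|\ge\rho\sqrt k$, the policy commits to the action with the larger sum. From then on it plays that action, except when the counts are equal and the other action has a strictly larger total. Before commitment, the counts are equal only at time zero. The policy is therefore sensible.

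**Its regret.** Let $\Delta\le3$ be the gap, and orient $Z_k$ so that it has mean $k\Delta$. The event
$$\mathcal E=\big\{|Z_k-k\Delta|<\tfrac12\rho\sqrt k\ \text{ for all }k\le T\big\}$$
fails with probability at most $2Te^{-\rho^2/16}\le1/(2n^2T)$.

We may assume $\Delta>0$. On $\mathcal E$, the policy never commits to the wrong action, and it runs at most $k_1=\lceil9\rho^2/(4\Delta^2)\rceil$ blocks. Also, $Z_k>0$ for $k_1\le k\le T$. It thus makes at most $k_1+1$ suboptimal plays. Its expected regret at time $s\le T$ is at most
$$\min\{\Delta s,\Delta(k_1+1)\}+3/2\le C\rho\sqrt s.$$

**What an observer learns.** Consider the two instances of Section E.1 for $K=2$ and no targets. Their gap satisfies $\Delta\le1/\sqrt T$, so the policy does not commit on $\mathcal E$.

With probability at least $1-1/(2T)$, the actions of all $n$ copies therefore coincide with those of dummy targets that never commit. The dummies' actions do not depend on any reward, so a solitary learner can simulate them. By Section E.1, a learner watching the dummies has regret at least $\Delta T/4$ on one of the two instances. With the real targets, its regret is at least $\Delta T/4-\Delta/2\ge c\sqrt T$. ∎
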